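\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{remark}
\newtheorem{remarknum}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dig}{\mathsf{D}}
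\newcommand{\Ali}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{\textbf{Transfer Theorems and Linear-Time Assignment for the Bernard--Letac Sampler Beyond Prime Moduli}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernard--Letac sampler turns an i.i.d.\ source of unknown bias into a uniform choice among $m$ outcomes by stopping once $m$ divides the multinomial coefficient of the symbol counts. For prime $m$, Gravel (2026) computed the first-passage kernel of this walk modulo $m$ by a finite automaton, and obtained a fair assignment in $O(T\log T)$ steps after $T$ draws. We treat every modulus $m\ge2$, on any finite alphabet with at least two letters. For every $N\ge2$, the kernel modulo $N$ is automatic in base $q$ if and only if $m$ and $q$ are powers of the same prime. Over the integers it is $q$-regular if and only if, in addition, $m$ is prime. For $m=N=p^k$ and a fixed alphabet, the kernel has a linear representation whose dimension is at most polynomial in $m$ and is also bounded in terms of $k$ alone. The polynomial bound rests on the $p$-adic convergence of path counts under dilation. Finally, for every fixed modulus and alphabet, an exactly fair assignment is computed online with $O(T)$ bit operations and $O(\log T)$ bits of memory.
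\end{abstract}

\section{Introduction and Background}
\label{sec:intro}

Suppose that a device emits independent symbols from a fixed but unknown distribution, and that one of $m$ alternatives must be selected with probability exactly $1/m$. A solution has two parts. A stopping rule decides how many symbols to read, and an assignment maps the word read to an outcome. This paper concerns the assignment and the path counts behind it.

Von Neumann~\cite{vonneumann} solved the problem for a coin and $m=2$, and Hoeffding and Simons~\cite{hoeffding} shortened his procedure by using the parity of binomial coefficients. Bernard and Letac~\cite{bernardletac} gave a rule for all alphabets and all $m$. They stop the walk of symbol counts when it enters the set $H_m$ of points whose multinomial coefficient is a multiple of $m$. The number of trajectories stopping at a given point is then a multiple of $m$, so these trajectories can be divided evenly among the outcomes.

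Gravel~\cite{gravel} studied the cost of making this division. His transfer theorem \cite[Theorem~D]{gravel} concerns a prime modulus $p$ and an alphabet of $n$ letters. It computes the first-passage kernel of the walk modulo $p$ by a minimal automaton with $p+n+3$ states, spanning a space of dimension $n+2$, and it yields an assignment in $O(nT\log_pT)$ transitions after $T$ draws. Open Problem~P1 of that paper raises three questions. Is there a finite transfer system for a prime power, and how large is it? Is the kernel automatic in some base when $m$ has two prime factors? Is there an exact assignment in time $T\log^{O(1)}T$ for composite $m$?

We answer these questions by (1) giving an assignment in linear time for every modulus (Section~\ref{sec:algorithm}); (2) proving a transfer theorem for every prime power, with explicit bounds on its size (Section~\ref{sec:transfer}); and (3) showing that no other modulus has one, in any base (Section~\ref{sec:obstructions}).

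\subsection*{Main results}

There are four main theorems. In all of them $I$ is a finite alphabet with $n\ge2$ letters, and $m\ge2$. For $v,z\in\N^I$, let $G(v,z)$ be the number of monotone lattice paths from $v$ to $z$ with no point in $H_m$. The \emph{first-passage kernel} $\varphi(v,z)$ is the number of monotone paths from $v$ to $z$ whose last point, and no other, lies in $H_m$. Automaticity, regularity and dimension are recalled at the end of this section.

We begin with the classification of the moduli that admit a transfer theorem.

\begin{mainthm}
\label{mainthm:A}
Let $N\ge2$ and $q\ge2$ be integers.
\begin{enumerate}[label=\emph{(\alph*)}]
\item The kernel $\varphi \bmod N$ is $q$-automatic if and only if $m$ and $q$ are powers of the same prime.
\item The integer kernel $\varphi$ is $q$-regular if and only if $m$ is prime and $q$ is a power of $m$.
\end{enumerate}
\end{mainthm}

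The case $m=N=q=p$ of part~(a) is due to Gravel. Here $N$ need not be related to $m$. Sufficiency is Theorem~\ref{thm:transfer}, and necessity follows from Theorems~\ref{thm:nonauto} and~\ref{thm:growth}.

The next theorem bounds the size of the transfer system.

\begin{mainthm}
\label{mainthm:B}
Let $m=p^k$ with $p$ prime, let $\ell\ge1$, and put $\lambda=\binom{2n}{n}(k+1)^{n\binom{2n}{n}}$. The dimension $d$ of $\varphi \bmod p^\ell$ in base $p$ satisfies
\[
k+1\;\le\; d\;\le\;\min\bigl\{\,3k\ell\lambda^2\,(m/p)^{2n-2},\ \ 2\lambda\,(nk\lambda)^{\ell}\,\bigr\}.
\]
For fixed $n$, the dimension of $\varphi\bmod m$ is therefore at most $(k+1)^{O(1)}(m/p)^{2n-2}$, and also at most $(k+1)^{O(k)}$ uniformly in $p$.
\end{mainthm}

This is Theorem~\ref{thm:dimension}. Unlike Gravel's counts for primes, these bounds are not claimed to be exact.

The first upper bound depends on a congruence between consecutive scales.

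\begin{mainthm}
\label{mainthm:C}
Let $m=p^k$ with $p$ prime. If $\ell\ge1$ and $\sigma\ge(k-1)(\ell-1)$, then for all $v,z\in\N^I$,
\[
G(p^{\sigma+1}v,\,p^{\sigma+1}z)\equiv G(p^{\sigma}v,\,p^{\sigma}z)\pmod{p^\ell}.
\]
Hence $G(p^\sigma v,p^\sigma z)$ converges in $\Z_p$ as $\sigma\to\infty$, uniformly in $v$ and $z$.
\end{mainthm}

This is Theorem~\ref{thm:padic}. For $k=1$ it is an equality, as in Gravel's contraction lemma \cite[Lemma~4.12]{gravel}. Equality already fails for $m=4$.

The last theorem shows that fast assignment is possible even for the moduli excluded by Theorem~\ref{mainthm:A}.

\begin{mainthm}
\label{mainthm:D}
For every $m\ge2$, the Bernard--Letac stopping rule has an online assignment that is exactly fair for every non-degenerate i.i.d.\ source on $I$. For fixed $m$ and $I$, a run of $T$ draws uses $O(T)$ bit operations and $O(\log T)$ bits of memory, stopping test included. Uniformly in $m$ and $n$, and given the factorization of $m$, it uses $O(n+T\log(mn))$ arithmetic operations on integers of $O(\log(mnT))$ bits.
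\end{mainthm}

See Theorem~\ref{thm:fair} and Proposition~\ref{prop:cost}. The stopping time is the one used in~\cite{gravel}, but the trajectories are grouped differently. The bounds in~\cite{gravel} are $O(T\log T)$ bit operations for $m=n=2$, and $O(n\prod_i(x_i+1))$ operations on integers of $O(T\log n)$ bits for composite $m$ and stopping point $x$.

\subsection*{Related work}

Allouche, von Haeseler, Peitgen and Skordev~\cite{ahps} proved that Pascal's triangle modulo $m$ is automatic exactly when $m$ is a prime power, and Korec~\cite{korec} studied definability in this triangle when $m$ has two prime factors. These results concern the full array of residues. The set $H_m$ records only its zeros, so Section~\ref{sec:obstructions} needs a separate argument. It borrows the step on leading digits from the usual proofs of Cobham's theorem~\cite{cobham,alloucheshallit}.

Automata and linear schemes modulo prime powers are known for diagonals of rational functions and for constant-term sequences, by work of Rowland and Yassawi~\cite{rowlandyassawi}, Rowland and Zeilberger~\cite{rowlandzeilberger} and Beukers~\cite{beukers}. The counts of paths avoiding $H_m$ are not presented in either form, although the truncated expansion in powers of $p$ behind our second dimension bound is a standard device in that area. Cutting paths at levels divisible by $p$ is Gravel's idea, which we apply at every scale $p^s$. Theorem~\ref{mainthm:C} is an analogue, for avoiding paths, of the $p$-adic convergence of dilated multinomial coefficients proved in~\cite{bernardletac}.

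Ranking a word by a sum of multinomial coefficients is the enumerative coding of Cover~\cite{cover}, and the use of ranks to remove bias goes back to Elias~\cite{elias}. Stopping rules that use fewer draws were found by Stout and Warren~\cite{stoutwarren} and by Seroussi and Weinberger~\cite{seroussi}. The sequential enumerative implementation in~\cite{seroussi} is the closest relative of Algorithm~\ref{alg:online}. Section~\ref{sec:algorithm} adapts this style of ranking to the Bernard--Letac rule and proves that its bit cost is linear.

\subsection*{Notation and background}

The alphabet carries a linear order $\prec$, and two of its letters are called $0$ and $1$. The \emph{level} of $x\in\N^I$ is $\abs x=\sum_ix_i$. Inequalities and congruences between points are read coordinatewise. A monotone path has steps among the unit vectors $\eps^i$, and may consist of one point. A vector is \emph{pure} if it is a multiple of a single $\eps^i$. Put
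\[
c(x)=\frac{\abs x!}{\prod_ix_i!},\qquad H_m=\{x\in\N^I:m\mid c(x)\},\qquad \Cc=\N^I\setminus H_m .
\]
All counts are zero at arguments with a negative coordinate. For $x\ne0$,
\begin{equation}
\label{eq:pascal}
c(x)=\sum_{i}c(x-\eps^i),\qquad x_i\,c(x)=\abs x\,c(x-\eps^i).
\end{equation}
The draws $a_1,a_2,\dots$ are i.i.d.\ with law $\bfpi$, which is \emph{non-degenerate} if at least two letters have positive probability. We set $S_t=\eps^{a_1}+\dots+\eps^{a_t}$ and $T=\inf\{t:S_t\in H_m\}$.

Two facts from~\cite{bernardletac,gravel} are used repeatedly, and we include their short proofs.

\begin{lemma}
\label{lem:basic}
\emph{(a)} $G(0,x)\equiv c(x)\pmod m$ for all $x$, and $m\mid\varphi(0,z)$ for all $z$.

\emph{(b)} Given letters $i\ne j$, the set $H_m$ can be reached from any point in at most $2m$ steps, each equal to $\eps^i$ or $\eps^j$.
\end{lemma}

\begin{proof}
The congruence in (a) holds at $x=0$, and on $H_m$ both sides vanish modulo $m$. At the other points $G(0,x)=\sum_iG(0,x-\eps^i)$, so it follows from~\eqref{eq:pascal} by induction on the level. For $z\in H_m$ we get $\varphi(0,z)=\sum_iG(0,z-\eps^i)\equiv c(z)\equiv0$. For (b), add $\eps^i$ until $x_i\equiv1\pmod m$, and then add $\eps^j$ until $m\mid\abs x$. The second identity in~\eqref{eq:pascal} gives $m\mid c(x)$.
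\end{proof}

A \emph{kernel} is a function $K:\N^I\times\N^I\to\Z$ with $K(v,z)=0$ unless $v\le z$. Kernels are multiplied as matrices, and all the sums involved are finite. Fix a base $q\ge2$ and let $\Dig_s=\{0,\dots,q^s-1\}^I$. The \emph{sections} of $K$ at scale $s\ge0$ are the kernels
\[
K_{a,b}(v,z)=K(q^sv+a,\ q^sz+b),\qquad a,b\in\Dig_s .
\]
At a fixed scale, $(KK')_{a,b}=\sum_{a'\in\Dig_s}K_{a,a'}K'_{a',b}$.

The reduction $K\bmod N$ is \emph{$q$-automatic} if the sections at all scales have only finitely many reductions modulo $N$. These reductions form its \emph{transfer system}. They are the states of the minimal automaton computing $K(v,z)\bmod N$ from the digit columns of $(v,z)$, least significant first. The \emph{dimension} of $K\bmod N$ is the least number of generators of the $\Z/N\Z$-module they span. The kernel $K$ is \emph{$q$-regular} if the abelian group spanned by its sections is finitely generated. See~\cite{alloucheshallit} for these notions.

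A subgroup of an abelian group with $d$ generators can itself be generated by $d$ elements. To bound the dimension, it therefore suffices to place all sections in some group with $d$ generators. Dimension $d$ gives at most $N^d$ states. It also gives a linear representation, which expresses each value through a product of $d\times d$ matrices, one for each digit column. The same representation over $\Z$ shows that a $q$-regular kernel is bounded by a polynomial in $\abs z$ and is $q$-automatic modulo every $N$.

A subset of $\N^r$ is $q$-automatic if a finite automaton recognizes the base-$q$ expansions of its elements; the direction of reading is immaterial. We quote the following consequence of the B\"uchi--Bruy\`ere theorem~\cite{bhmv}.

\begin{theorem}
\label{thm:buchi}
A set defined by a first-order formula over $\N$ from addition and $q$-automatic sets is $q$-automatic.
\end{theorem}

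\section{The Algorithm}
\label{sec:algorithm}

In this section $m\ge2$ is arbitrary. The assignment in~\cite{gravel} compares trajectories at their first difference, and this requires counts of paths from an arbitrary point to $S_T$. We compare them at their last difference. Only paths from the origin are then needed, and Lemma~\ref{lem:basic} gives their number modulo $m$. As in \cite[Lemma~4.2]{gravel}, the outcome is the residue of the rank.

\begin{algorithm}[H]
\caption{Online Fair Assignment for an Arbitrary Modulus}
\label{alg:online}
\begin{algorithmic}[1]
\Require Modulus $m$, ordered alphabet $I$, i.i.d.\ draws from a non-degenerate $\bfpi$
\Ensure A uniform element $J$ of $\{1,\dots,m\}$
\State $x\gets0$; \ $t\gets0$; \ $C\gets1$; \ $r\gets0$
\Repeat
\State Draw $a$; \ $t\gets t+1$; \ $x_a\gets x_a+1$; \ $L\gets\sum_{i\prec a}x_i$
\State $r\gets(r+CL/x_a)\bmod m$ \label{line:rank}
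\State $C\gets Ct/x_a$ \Comment{$C=c(x)$, stored as in Proposition~\ref{prop:cost}} \label{line:coef}
\Until{$m\mid C$}
\State \Return $J\gets r+1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:fair}
For every non-degenerate $\bfpi$, Algorithm~\ref{alg:online} stops after exactly $T$ draws, and $T$ is almost surely finite. Conditionally on $S_T$, the output is uniform on $\{1,\dots,m\}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:pascal}, line~\ref{line:coef} turns $c(S_{t-1})$ into $c(S_t)$, so the loop ends at time $T$. By Lemma~\ref{lem:basic}(b), the probability of stopping within the next $2m$ draws is bounded below by a positive constant, whatever the past. Hence $T$ is almost surely finite. Again by~\eqref{eq:pascal}, the quantity added in line~\ref{line:rank} at time $t$ is the integer
\begin{equation}
\label{eq:increment}
\frac{c(S_{t-1})\,L}{x_{a_t}}=\frac{c(S_t)\,L}{t}=\sum_{i\prec a_t}c(S_t-\eps^i).
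\end{equation}

Fix a stopping point $z$ of positive probability. The $\varphi(0,z)$ words that stop at $z$ are equally likely. Order them by comparing their letters at the last position where they differ, and let $\rho$ be the number of them that precede the observed word $a_1\cdots a_T$.

Consider a preceding word whose last difference is at position $t$, where it has the letter $i\prec a_t$. Its path agrees with the observed path from $S_t$ onward, and its first $t-1$ steps form a path in $\Cc$ from $0$ to $S_t-\eps^i$. Conversely, each such path gives one preceding word. Lemma~\ref{lem:basic}(a) and~\eqref{eq:increment} now yield
\[
\rho=\sum_{t=1}^T\sum_{i\prec a_t}G(0,S_t-\eps^i)\equiv\sum_{t=1}^T\sum_{i\prec a_t}c(S_t-\eps^i)\equiv J-1\pmod m .
\]
Given $S_T=z$, the rank $\rho$ is uniform on $\{0,\dots,\varphi(0,z)-1\}$. Since $m\mid\varphi(0,z)$, its residue is uniform.
\end{proof}

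The large integer $C$ never has to be written down.

\begin{proposition}
\label{prop:cost}
For fixed $m$ and $I$, Algorithm~\ref{alg:online} runs on a multitape Turing machine in time $O(T)$ and work space $O(\log T)$. Uniformly in $m$ and $n$, given the factorization of $m$, it can be carried out with $O(n+T\log(mn))$ arithmetic operations on integers of $O(\log(mnT))$ bits.
\end{proposition}

\begin{proof}
Treat each prime power $p^k$ exactly dividing $m$ separately, and combine the residues of $r$ at the end by the Chinese remainder theorem. Write $C=p^\nu C'$ with $p\nmid C'$, and store only $\nu$, $C'\bmod p^k$ and $r\bmod p^k$. The loop ends when $\nu\ge k$ for every $p$.

At a given step write $t=p^\alpha t'$ and $x_a=p^\beta x'$ with $p\nmid t'x'$. Lines~\ref{line:rank} and~\ref{line:coef} become
\[
r\gets r+(p^{\nu-\beta}L)\,C'/x',\qquad C'\gets C't'/x',\qquad \nu\gets\nu+\alpha-\beta,
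\]
the first two modulo $p^k$. The number $p^{\nu-\beta}L$ is an integer because $CL/x_a$ is one. Its residue modulo $p^k$ is determined by $\beta$, by $\min(\nu,k+\beta)$ and by the lowest $k+\beta$ base-$p$ digits of $L$. Over the whole run, the values of $\alpha$ sum to $v_p(T!)\le T$, and those of $\beta$ sum to $\sum_iv_p((S_T)_i!)\le T$.

For the first claim, keep $t$ and each $x_i$ in base $p$, and $\nu$ in unary, on separate tapes. The increments and the residues of $t'$ and $x'$ involve only the lowest $k+\max(\alpha,\beta)$ digits. The required digits of $L$ are obtained by adding the lowest $k+\beta$ digits of at most $n$ counters. A step thus costs $O(1+\alpha+\beta)$, and the total is $O(T)$. Legendre's formula gives $\nu\le(n-1)\log_pT$, so every work tape has length $O(\log T)$.

For the second claim, find $\alpha$ and $\beta$ by repeated division and invert $x'$ by Euclid's algorithm. A step costs $O(\alpha+\beta+\log p^k)$ operations for the prime $p$, which sums to $O(T\log m)$ over all steps and primes. A balanced binary tree of partial sums, initialized in time $O(n)$, supplies $L$ in $O(\log n)$ operations per draw.
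\end{proof}

\subsection{A worked example}

Let $I=\{0,1,2\}$ and $m=6$. Of the twelve words with counts $(2,1,1)$, six reach this point without stopping earlier. The sum of~\eqref{eq:increment} over $t$ takes the following values on them.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Word & $2001$ & $0201$ & $0021$ & $1002$ & $0102$ & $0012$\\
\midrule
Sum & $6$ & $7$ & $8$ & $9$ & $10$ & $11$\\
Outcome $J$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$\\
\bottomrule
\end{tabular}
\end{center}
Each sum is the rank of the word among all twelve. Cutting the list of all words into consecutive blocks is not fair in general \cite[Remark~2.3]{gravel}. Taking residues in the present order is fair, because the number of unobservable words preceding an observable one is always a multiple of $m$.

\section{A Transfer Theorem for Prime Powers}
\label{sec:transfer}

In this section $m=p^k$ with $p$ prime, and sections are taken in base $p$. We write
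\[
M=p^{k-1},\qquad \nu(x)=v_p(c(x)),\qquad G_\sigma(v,z)=G(p^\sigma v,p^\sigma z),
\]
so that $\Cc=\{x:\nu(x)<k\}$.

For $k=1$, a path in $\Cc$ moves in a straight line between consecutive levels divisible by $p^s$. This fails for $k\ge2$, but two weaker properties remain. The path crosses these levels only on the lattice $p^{s-k+1}\N^I$, and the crossings that are not straight occur in multiples of $p$. The first property gives finiteness, and the second controls the size.

\subsection*{Statement of the transfer theorem}

\begin{theorem}
\label{thm:transfer}
For every $N\ge2$, the kernel $\varphi\bmod N$ is $p$-automatic. If $k=1$, then $\varphi$ is $p$-regular. Both statements remain true in any base that is a power of $p$.
\end{theorem}

When $N$ is a power of $p$, the dimension can be bounded in two ways.

\begin{theorem}
\label{thm:dimension}
Let $\ell\ge1$ and $\lambda=\binom{2n}{n}(k+1)^{n\binom{2n}{n}}$. The dimension $d$ of $\varphi\bmod p^\ell$ satisfies
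\[
\text{\emph{(a)}}\ \ d\le3k\ell\lambda^2M^{2n-2},\qquad
\text{\emph{(b)}}\ \ d\le2\lambda(nk\lambda)^\ell,\qquad
\text{\emph{(c)}}\ \ d\ge k+1 .
\]
\end{theorem}

\subsection*{Digit lemmas}

Legendre's formula reads
\begin{equation}
\label{eq:legendre}
\nu(x)=\sum_{\alpha\ge1}\Bigl(\floor{\abs x/p^\alpha}-\sum_i\floor{x_i/p^\alpha}\Bigr).
\end{equation}
Each term lies between $0$ and $n-1$, and is one of the carries in Kummer's theorem. For $0\le e\le n-1$ put
\[
\theta_e(u)=v_p\Bigl(\frac{(\abs u+e)!}{\prod_iu_i!}\Bigr),\qquad\text{so that}\qquad\theta_e(u)\ge\theta_0(u)=\nu(u).
\]
We first separate the low digits of a point from its high digits.

\begin{lemma}
\label{lem:digit}
Let $a\in\Dig_s$. Put $e(a)=\floor{\abs a/p^s}\le n-1$, and let $j(a)\ge0$ be the sum of the terms $\alpha\le s$ of~\eqref{eq:legendre} at $x=a$. Then for every $u\in\N^I$,
\[
\nu(p^su+a)=j(a)+\theta_{e(a)}(u).
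\]
In particular, $\nu(p^su+a)=\nu(u)+\nu(a)$ if $\abs a<p^s$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:legendre} to $p^su+a$. In the terms $\alpha\le s$ the contribution of $u$ cancels, leaving $j(a)$. The term of index $s+\beta$ is $\floor{(\abs u+e(a))/p^\beta}-\sum_i\floor{u_i/p^\beta}$, and these terms sum to $\theta_{e(a)}(u)$ over $\beta\ge1$. If $\abs a<p^s$, then $e(a)=0$ and $j(a)=\nu(a)$.
\end{proof}

Thus $p^su\in\Cc$ if and only if $u\in\Cc$. Moreover, \emph{dilating} a path by $p^s$, that is, multiplying its starting point by $p^s$ and repeating each step $p^s$ times, does not change the set of values that $\nu$ takes along it.

The next lemma locates the crossing points. Its case $k=\sigma=1$ is \cite[Lemma~4.7]{gravel}.

\begin{lemma}
\label{lem:crossing}
If $x\in\Cc$ and $p^\sigma M$ divides $\abs x$, then $x=p^\sigma w$ with $w\in\Cc$ and $M\mid\abs w$.
\end{lemma}

\begin{proof}
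If $x_i>0$, then~\eqref{eq:pascal} gives $v_p(x_i)\ge v_p(\abs x)-\nu(x)\ge(\sigma+k-1)-(k-1)=\sigma$. Lemma~\ref{lem:digit} gives $w\in\Cc$.
\end{proof}

The last digit lemma counts the crossings of one block modulo $p$. It assumes divisibility of the level of the starting point only, and not of its coordinates.

\begin{lemma}
\label{lem:block}
Let $y\in\Cc$ with $p^s\mid\abs y$, and let $f\in\N^I$ with $\abs f=p^s$. If $f$ is pure, then $G(y,y+f)=\one[y+f\in\Cc]$. Otherwise $p\mid G(y,y+f)$.
\end{lemma}

\begin{proof}
For $g\in\N^I$ one has
\[
c(y+g)\prod_i\binom{y_i+g_i}{g_i}=c(y)\,c(g)\binom{\abs y+\abs g}{\abs g}.
\]
If $\abs g<p^s$, the last binomial coefficient is prime to $p$, since adding $\abs g$ to $\abs y$ produces no carry. Hence
\begin{equation}
\label{eq:subadd}
\nu(y+g)\le\nu(y)+\nu(g)\qquad(\abs g<p^s).
\end{equation}
If $f$ is pure, there is one path from $y$ to $y+f$. Its points before the last lie in $\Cc$ by~\eqref{eq:subadd}, which proves the first claim.

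By~\eqref{eq:subadd}, if $\abs g<p^s$ and $y+g\in H_m$, then $p\mid c(g)$. It follows by induction on $\abs g<p^s$ that $G(y,y+g)\equiv c(g)\pmod p$. Indeed, both sides equal $1$ at $g=0$, both vanish modulo $p$ when $y+g\in H_m$, and both satisfy Pascal's recurrence otherwise. One more step gives
\[
G(y,y+f)\equiv\one[y+f\in\Cc]\,c(f)\pmod p .
\]
If $f$ is not pure, some coordinate satisfies $0<f_i<p^s$, and $f_i\,c(f)=p^sc(f-\eps^i)$ shows that $p\mid c(f)$.
\end{proof}

\begin{corollary}
\label{cor:lucas}
\emph{(a)} If $p^s$ divides $\abs x$ and $\abs y$, and $x\not\equiv y\pmod{p^s}$, then $p\mid G(x,y)$.

\emph{(b)} $G_\sigma\equiv G\pmod p$ for every $\sigma\ge0$.
\end{corollary}

\begin{proof}
Let $p^s$ divide $\abs x$ and $\abs y$, and cut the paths from $x$ to $y$ at the levels divisible by $p^s$. By Lemma~\ref{lem:block}, $G(x,y)$ is congruent modulo $p$ to the number of sequences in $\Cc$ that lead from $x$ to $y$ by increments of the form $p^s\eps^i$. In (a) there is no such sequence. For (b), take $s=\sigma$, $x=p^\sigma v$ and $y=p^\sigma z$, and divide the sequence by $p^\sigma$.
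\end{proof}

\subsection*{Convergence across scales}

Let $V=\{w\in\Cc:M\mid\abs w\}$. Define the \emph{block matrix} $W_\sigma$ on $V\times V$ by
\[
W_\sigma(w,w')=G_\sigma(w,w')\,\one[\abs{w'}=\abs w+M].
\]
By Lemma~\ref{lem:crossing}, a path in $\Cc$ meets the levels divisible by $p^\sigma M$ only in $p^\sigma V$. Cutting it there gives
\begin{equation}
\label{eq:power}
G_\sigma(w,w')=W_\sigma^{\,r}(w,w')\qquad(w,w'\in V,\ \ \abs{w'}=\abs w+rM,\ \ r\ge0).
\end{equation}

Each passage through $k-1$ further scales gains one power of $p$.

\begin{theorem}
\label{thm:padic}
If $\ell\ge1$ and $\sigma\ge(k-1)(\ell-1)$, then $G_{\sigma+1}\equiv G_\sigma\pmod{p^\ell}$.
\end{theorem}

\begin{proof}
We use induction on $\ell$, the case $\ell=1$ being Corollary~\ref{cor:lucas}(b). Assume the statement for $\ell$, and let $\sigma\ge(k-1)(\ell-1)$. Since $G_{\sigma+k-1}(v,z)=G_\sigma(Mv,Mz)$, it suffices to prove
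\[
G_{\sigma+1}(Mv,Mz)\equiv G_\sigma(Mv,Mz)\pmod{p^{\ell+1}} .
\]
We may assume that $v,z\in\Cc$ and $r=\abs z-\abs v\ge1$, as the two sides are equal otherwise.

Put $\Delta=W_{\sigma+1}-W_\sigma$. All its entries are divisible by $p^\ell$. If $y,y'\in V$ and $y'-y=M\eps^i$, then both block matrices have the entry $1$ at $(y,y')$ by Lemma~\ref{lem:block}, so $\Delta(y,y')=0$. The identity $W_{\sigma+1}^r-W_\sigma^r=\sum_{h=0}^{r-1}W_{\sigma+1}^h\,\Delta\, W_\sigma^{r-1-h}$ and~\eqref{eq:power} give
\[
G_{\sigma+1}(Mv,Mz)-G_\sigma(Mv,Mz)=\sum_{y,y'\in V}G_{\sigma+1}(Mv,y)\,\Delta(y,y')\,G_\sigma(y',Mz).
\]
In a nonzero term, $y'-y$ is a nonnegative vector of level $M$ that is not pure. Hence $y$ and $y'$ are not both congruent to $0$ modulo $M$. By Corollary~\ref{cor:lucas}(a) with $s=k-1$, the prime $p$ divides $G(Mv,y)$ or $G(y',Mz)$. By Corollary~\ref{cor:lucas}(b), it divides the corresponding outer factor. Every term is therefore divisible by $p^{\ell+1}$.
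\end{proof}

\subsection*{Localization}

A path of length comparable to $p^s$ sees only a bounded amount of information about the digits in positions $s$ and above. The following definition records that information.

\begin{definition}
The \emph{$R$-type} of $u\in\N^I$ is the array of numbers $\min(k,\theta_e(u+r))$, indexed by $0\le e\le n-1$ and by $r\in\N^I$ with $\abs r\le R$. A kernel $K$ is \emph{local} if $K(v,v+r)$ vanishes for $\abs r>n$ and depends only on $r$ and the $n$-type of $v$.
\end{definition}

There are $\binom{R+n}{n}$ vectors $r$ with $\abs r\le R$. The number of pairs consisting of such a vector and an $R$-type is thus at most
\[
\lambda_R=\binom{R+n}{n}(k+1)^{n\binom{R+n}{n}} .
\]
In particular, the local kernels form a group with at most $\lambda=\lambda_n$ generators.

\begin{lemma}
\label{lem:local}
Fix $s\ge0$, $a,b\in\Dig_s$ and $r\in\N^I$ with $\abs r\le R$. Then $G_{a,b}(v,v+r)$ and $\varphi_{a,b}(v,v+r)$ depend on $v$ only through its $R$-type.
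\end{lemma}

\begin{proof}
Every point of a monotone path from $p^sv+a$ to $p^s(v+r)+b$ has the form $p^s(v+r')+a'$ with $0\le r'\le r$ and $a'\in\Dig_s$. By Lemma~\ref{lem:digit}, its membership in $\Cc$ is decided by $r'$, $a'$ and the $R$-type of $v$. If $v'$ has the same type, translation by $p^s(v'-v)$ therefore matches the paths counted for $v$ with those counted for $v'$.
\end{proof}

Fix a scale $s$. Call a point \emph{aligned} if $p^s$ divides its level, and let $\Ali_s$ be the set of the $p^{s(n-1)}$ aligned elements of $\Dig_s$. The \emph{aligned sections} of $G$ are the kernels $G_{a,b}$ with $a,b\in\Ali_s$. Let $t(x)$ be the least multiple of $p^s$ that is at least $\abs x$. We define four kernels, which count short paths, heads, tails and blocks:
\begin{align*}
Z(x,y)&=\varphi(x,y)\,\one[\abs y\le t(x)],\\
X(x,y)&=G(x,y)\,\one[\abs y=t(x)],\\
Y(x,y)&=\varphi(x,y)\,\one[x\text{ aligned},\ 0<\abs y-\abs x\le p^s],\\
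B(x,y)&=G(x,y)\,\one[x\text{ aligned},\ \abs y-\abs x=p^s].
\end{align*}
They reduce the sections of $\varphi$ to the aligned sections of $G$.

\begin{proposition}
\label{prop:reduction}
The sections of $Z$, $X$, $Y$ and $B$ at scale $s$ are local, and
\begin{equation}
\label{eq:factor}
\varphi_{a,b}=Z_{a,b}+\sum_{a',b'\in\Ali_s}X_{a,a'}\,G_{a',b'}\,Y_{b',b}\qquad(a,b\in\Dig_s).
\end{equation}
Consequently, if the aligned sections of $G$ at all scales lie in a group with $g$ generators, then the sections of $\varphi$ lie in a group with $\lambda+\lambda^2g$ generators. This holds over $\Z$ and modulo any $N$.
\end{proposition}

\begin{proof}
Each of the four kernels vanishes unless $\abs y-\abs x\le p^s$. For $x=p^sv+a$ and $y=p^s(v+r)+b$, this forces $p^s\abs r\le p^s+\abs a<(n+1)p^s$, so $\abs r\le n$. The four indicators depend on $a$, $b$ and $r$ but not on $v$. Locality now follows from Lemma~\ref{lem:local}.

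A path counted by $\varphi(x,y)$ is counted by $Z$ if $\abs y\le t(x)$. Otherwise, cut it at level $t(x)$ and at the largest multiple of $p^s$ strictly below $\abs y$. The two cut points, which may coincide, precede $y$ and so lie in $\Cc$. The three pieces are counted by $X$, $G$ and $Y$, and concatenation reverses the cutting. Hence $\varphi=Z+XGY$. Taking sections gives~\eqref{eq:factor}, because the cut points are aligned. The last assertion follows by expanding each factor in its generators.
\end{proof}

\subsection*{The aligned sections}

We describe the aligned sections twice. The first description uses the block matrices.

\begin{proposition}
\label{prop:first}
Suppose that the sequence $(W_\sigma)_{\sigma\ge0}$ takes at most $\gamma$ values, over $\Z$ or modulo $N$. Then, over the same ring, $G$ has at most $(\gamma+1)M^{2n-2}$ distinct nonzero aligned sections.
\end{proposition}

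\begin{proof}
The scales $s<k-1$ contribute at most $\sum_{s<k-1}p^{s(2n-2)}\le M^{2n-2}$ sections. Now let $s=\sigma+k-1$ with $\sigma\ge0$, and suppose that $G_{a,b}\ne0$ with $a,b\in\Ali_s$. Then $a$ and $b$ are residues modulo $p^s$ of aligned points of $\Cc$. By Lemma~\ref{lem:crossing}, $a=p^\sigma a'$ and $b=p^\sigma b'$ with $a',b'\in\Ali_{k-1}$. Therefore
\[
G_{a,b}(v,z)=G_\sigma(Mv+a',\,Mz+b').
\]
The right side vanishes unless both arguments lie in $V$. By~\eqref{eq:power}, the section is determined by $a'$, $b'$ and $W_\sigma$, which leaves at most $\gamma M^{2n-2}$ possibilities.
\end{proof}

The second description uses a list of kernels whose length does not depend on $p$. For $1\le h\le k$ and $0\le e\le n-1$, let $\Gamma_{h,e}(v,z)$ count the monotone paths from $v$ to $z$ inside $\{u:\theta_e(u)<h\}$.

\begin{proposition}
\label{prop:second}
Modulo $p^\ell$, every aligned section of $G$ is an integer combination of products
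\[
\Gamma_{h_0,e_0}\,K_1\,\Gamma_{h_1,e_1}\cdots K_r\,\Gamma_{h_r,e_r},
\]
where $0\le r<\ell$ and $K_1,\dots,K_r$ are local.
\end{proposition}

\begin{proof}
Fix the scale $s$, and put $F(x,y)=B(x,y)\,\one[y-x\text{ is pure}]$. By Lemma~\ref{lem:block}, $F(x,y)$ equals $1$ if $x,y\in\Cc$ are aligned and $y-x=p^s\eps^i$ for some $i$, and equals $0$ otherwise. The same lemma gives $B=F+pB'$ with an integer kernel $B'$. Purity of $y-x$ is invariant under translation, so the sections of $F$ and $B'$ at scale $s$ are local, as those of $B$ are.

Let $\Pi$ be the diagonal kernel indicating the aligned points of $\Cc$, and put $F^*=\Pi+F+F^2+\cdots$. On pairs of aligned points, cutting paths into blocks gives
\[
G=\Pi+B+B^2+\dots=\sum_{r\ge0}p^r\,F^*(B'F^*)^r,
\]
and each entry is a finite sum. The terms with $r\ge\ell$ vanish modulo $p^\ell$.

It remains to identify the sections of $F^*$. A step of $F$ preserves the residue modulo $p^s$, so $F^*_{a,b}=0$ unless $a=b\in\Ali_s$. For $a\in\Ali_s$, the number $F^*_{a,a}(v,z)$ counts the monotone paths from $v$ to $z$ inside $\{u:p^su+a\in\Cc\}$. By Lemma~\ref{lem:digit}, this kernel is $\Gamma_{k-j(a),\,e(a)}$ if $j(a)<k$, and is zero otherwise. The product rule for sections completes the proof.
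\end{proof}

\subsection*{Proofs of Theorems~\ref{thm:transfer} and~\ref{thm:dimension}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Lemma~\ref{lem:local} with $s=\sigma$, $a=b=0$ and $R=M$. For each $\sigma$, the entry $W_\sigma(w,w+r)$ with $\abs r=M$ depends only on $r$ and the $M$-type of $w$. The partition of $V$ into types does not depend on $\sigma$. Hence the matrices $W_\sigma$ take at most $N^{\lambda_M}$ values modulo $N$. By Propositions~\ref{prop:first} and~\ref{prop:reduction}, the sections of $\varphi\bmod N$ lie in a finitely generated $\Z/N\Z$-module, which is a finite set.

If $k=1$, Theorem~\ref{thm:padic} applies to all $\sigma$ and $\ell$, so $W_\sigma=W_0$ over $\Z$. The same two propositions show that $\varphi$ is $p$-regular. Finally, a section in a base that is a power of $p$ is also a section in base $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
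By Theorem~\ref{thm:padic}, the matrices $W_\sigma$ take at most $(k-1)(\ell-1)+1\le k\ell$ values modulo $p^\ell$. Propositions~\ref{prop:first} and~\ref{prop:reduction} give $d\le\lambda+\lambda^2(k\ell+1)M^{2n-2}$, which implies~(a).

By Proposition~\ref{prop:second}, the aligned sections lie, modulo $p^\ell$, in a group with $\sum_{r<\ell}(nk)^{r+1}\lambda^r$ generators. Proposition~\ref{prop:reduction} gives $d\le\lambda\sum_{r=0}^{\ell}(nk\lambda)^r$, which implies~(b).

For (c), put $y^{(i)}=\eps^0+(p^i-1)\eps^1$ for $0\le i\le k$, so that $\abs{y^{(i)}}=c(y^{(i)})=p^i$. At scale $k+1$, Lemma~\ref{lem:digit} gives
\[
\varphi_{y^{(j)},y^{(j)}}\bigl(y^{(i)},y^{(i)}\bigr)=\one\bigl[p^{k+1}y^{(i)}+y^{(j)}\in H_m\bigr]=\one[i+j\ge k].
\]
This square matrix has determinant $\pm1$. Evaluation at the $k+1$ diagonal points thus maps the span of the sections onto $(\Z/p^\ell\Z)^{k+1}$, which needs $k+1$ generators.
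\end{proof}

\subsection*{The binary case with modulus four}

Gravel singles out $m=4$ and $I=\{0,1\}$ as the first case to examine. Here $M=2$, and the block matrices can be written down completely. Their entries with pure increment equal $1$, and the others are as follows.

\begin{proposition}
\label{prop:four}
Let $m=4$ and $I=\{0,1\}$, and let $w$ and $w+(1,1)$ lie in $V$. Then $W_\sigma(w,w+(1,1))$ equals $2$ if both coordinates of $w$ are odd, and equals $2^{\sigma+2}-2$ if both are even.
\end{proposition}

\begin{proof}
Suppose that both coordinates are odd, so that $\nu(w)=1$. A path in $\Cc$ leaves the square $2^\sigma w+\Dig_\sigma$ from a point $2^\sigma w+a$, by a step $\eps^i$ with $a_i=2^\sigma-1$. Lemma~\ref{lem:digit} forces $j(a)=0$, so the other coordinate of $a$ is zero. The only candidates are therefore the dilations of the two paths from $w$ to $w+(1,1)$. Both lie in $\Cc$, since $\nu(w+\eps^i)\le\nu(w)$ by~\eqref{eq:subadd}.

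Suppose that $w=2u$. Lemma~\ref{lem:digit} gives $\nu(w+(1,1))=1+\nu(u)+v_2(\abs u+1)$. Hence $\nu(u)=0$ and $\abs u$ is even, and then both coordinates of $u$ are even by~\eqref{eq:pascal}. It follows that $\nu(2^\sigma w+a)=\nu(a)$ for $\abs a<2^{\sigma+2}$, so the entry equals $g_\sigma=W_\sigma(0,(1,1))$. We have $g_0=2$, and~\eqref{eq:power} gives $g_{\sigma+1}=W_\sigma^2(0,(2,2))=1+2g_\sigma+1$. Thus $g_\sigma=2^{\sigma+2}-2$.
\end{proof}

Modulo $4$, a single block matrix therefore serves at every scale. Over $\Z$ one has $g_{\sigma+1}-g_\sigma=2^{\sigma+2}$, while Theorem~\ref{thm:padic} guarantees divisibility by $2^{\sigma+1}$. In this case the exponent in the theorem cannot be raised by more than one.

\begin{remarknum}[A consistency check]
Put $U_s=\pi_0^{2^s}+\pi_1^{2^s}$ and $\tau_s=E\min(T,2^s)$ for $m=4$. Let $\tau'_s=\prod_{i<s}(1+U_i)$, which is the same expectation for $m=2$. A walk still running at time $2^s\ge2$ is at some $2^s\eps^i$ or at $2^{s-1}(1,1)$. By Lemma~\ref{lem:digit}, in the first case it behaves like a new walk at all levels below $2^{s+1}$. In the second case it follows the rule for $m=2$ for $2^{s-1}$ draws, survives only if these draws are all equal, and then behaves like a new walk at the remaining levels below $2^{s+1}$. Hence $\tau_0=1$, $\tau_1=2$ and
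\[
\tau_{s+1}=(1+U_s)\tau_s+g_{s-1}(\pi_0\pi_1)^{2^{s-1}}\bigl(\tau'_{s-1}+U_{s-1}\tau_{s-1}\bigr).
\]
For a fair coin, $\tau_2,\dots,\tau_5$ are $4$, $5.625$, $5.86035$ and $5.86210$ to five decimals. This agrees with the value $E(T)=5.86210$ reported in \cite[Section~5.2]{gravel}.
\end{remarknum}

\subsection*{Algorithmic consequences}

The transfer theorem also extends Gravel's lexicographic assignment to prime powers.

\begin{corollary}
For $m=p^k$ and $N\ge2$, the minimal automaton of $\varphi\bmod N$ can be constructed effectively. Given this automaton for $N=m$, the lexicographic rank modulo $m$ of the observed word among the words stopping at $S_T$ is found in $O(nT\log_pT)$ transitions.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:transfer} gives an explicit bound $Q$ on the number of states. Two distinct states are separated by a word of length less than $Q$. Equality of two sections modulo $N$ can thus be tested on the arguments with coordinates below $p^Q$, and a breadth-first search from $\varphi$ constructs the automaton. The rank is $\sum_{t\le T}\sum_{i\prec a_t}\varphi(S_{t-1}+\eps^i,S_T)$, a sum of fewer than $nT$ values whose arguments have coordinates at most $T$.
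\end{proof}

\section{Obstructions to a Transfer Theorem}
\label{sec:obstructions}

We now show that the hypotheses of Theorem~\ref{thm:transfer} are necessary. The first obstruction lies in the stopping set itself.

\begin{theorem}
\label{thm:nonauto}
Let $m,q\ge2$. If $H_m$ is $q$-automatic, then $m$ and $q$ are powers of the same prime. The same conclusion holds if $\varphi\bmod N$ is $q$-automatic for some $N\ge2$.
\end{theorem}

\begin{proof}
The second statement follows from the first, since $\varphi(z,z)=\one[z\in H_m]$. Suppose that $H_m$ is $q$-automatic. By Theorem~\ref{thm:buchi}, applied to the points supported on the letters $0$ and $1$, so is
\[
\mathcal R=\Bigl\{t\in\N:\ m\nmid\tbinom tj\text{ for all }0\le j\le t\Bigr\}.
\]
Take a deterministic automaton with $Q$ states that recognizes $\mathcal R$, most significant digit first, and put $y=m\cdot(q^Q)!$.

Let $p$ be a prime factor of $m$. No entry in row $p^s-1$ of Pascal's triangle is divisible by $p$, so $p^s-1\in\mathcal R$ for every $s$. Assume that $\log_qp$ is irrational. Its multiples are then dense modulo $1$, so there are $s,h\ge0$ with $yq^h<p^s<(y+1)q^h$. The expansion of $p^s-1$ thus begins with that of $y$.

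After reading $y$, the automaton can therefore reach an accepting state, and it can do so by a word of some length $i<Q$. This gives an element $t=yq^i+j$ of $\mathcal R$ with $0\le j<q^i$. But $j+1$ divides $(q^Q)!$, so
\[
\binom t{j+1}=\frac{yq^i}{j+1}\binom tj
\]
is divisible by $m$. As $j+1\le t$, this contradicts $t\in\mathcal R$.

Hence $\log_qp$ is rational, which means that $q$ is a power of $p$. This holds for every prime factor $p$ of $m$, so there is only one such factor.
\end{proof}

The second obstruction is growth, and it separates the primes from their higher powers.

\begin{theorem}
\label{thm:growth}
Let $m=p^k$ with $p$ prime and $k\ge2$. For every $L\ge1$ there is $z\in H_m$ with $\abs z<p^{2L}+2m$ and $\varphi(0,z)\ge2^{L(L-1)}$. In particular, $\varphi$ is not $q$-regular for any $q$.
\end{theorem}

\begin{proof}
Use only the letters $0$ and $1$, and call a path \emph{good} if $\nu\le1$ along it. Good paths lie in $\Cc$, and their dilations by powers of $p$ are good. By~\eqref{eq:legendre}, every point of $\N^2$ below level $p^2$ has $\nu\le1$.

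Put $f=(1,p-1)$ and $f'=(p,p-1)$. Then $\nu(pf)=\nu(f)=1$, $\nu(f')=0$ and $\abs{f'}<\abs{pf}=p^2$. So all monotone paths from $0$ to $f$, from $f$ to $pf$ and from $f$ to $f'$ are good. There are at least two paths from $f$ to $pf$. Passing through $f,pf,\dots,p^sf$ along dilated paths, we obtain at least $2^s$ good paths from $0$ to $p^sf'$, all below level $p^{s+2}$.

By Lemma~\ref{lem:digit}, these paths remain good when translated by a point that is divisible by $p^{s+2}$ and has $\nu=0$. Their common endpoint is then divisible by $p^s$ and again has $\nu=0$. We can thus concatenate them for $s=2L-2,\dots,2,0$. The result is at least $2^{L(L-1)}$ good paths from $0$ to the point $\sum_{i<L}p^{2i}f'$, whose level is less than $p^{2L}$.

Extend all these paths by one continuation given by Lemma~\ref{lem:basic}(b), and let $z$ be its first point in $H_m$. This proves the bound, which exceeds any given polynomial in $\abs z$ for large $L$.
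\end{proof}

A $q$-regular kernel is $q$-automatic modulo $2$. Theorems~\ref{thm:nonauto} and~\ref{thm:growth} therefore give the necessity in both parts of Theorem~\ref{mainthm:A}.

\section{Open Problems and Future Directions}
\label{sec:open}

Three quantitative questions remain.

\begin{enumerate}[label=\textbf{P\arabic*.}, leftmargin=*, itemsep=6pt]
\item \textbf{The exact size of the transfer system.} For $m=N=p^k$ with $k\ge2$, we determine neither the dimension nor the minimal number of states. For a fixed alphabet and fixed $\ell$, Theorem~\ref{thm:dimension} places the dimension modulo $p^\ell$ between two polynomials in $k$. Is it still polynomially bounded in $k$ when $\ell=k$?

\item \textbf{The rate of $p$-adic convergence.} Theorem~\ref{thm:padic} gives $G_{\sigma+1}\equiv G_\sigma\pmod{p^{\sigma+1}}$ for $k\le2$. Does this congruence hold for every $k$?

\item \textbf{Single kernel values for other moduli.} When $m$ has two distinct prime factors, Theorem~\ref{thm:nonauto} excludes finite automata but not other fast methods. For fixed $m$ and $I$, can $\varphi(v,z)\bmod m$ be computed in time polynomial in $\log\abs z$?
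\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ahps} J.-P. Allouche, F. von Haeseler, H.-O. Peitgen and G. Skordev, Linear cellular automata, finite automata and Pascal's triangle, \emph{Discrete Appl. Math.} 66 (1996), 1--22.

\bibitem{alloucheshallit} J.-P. Allouche and J. Shallit, \emph{Automatic Sequences: Theory, Applications, Generalizations}, Cambridge University Press, 2003.

\bibitem{bernardletac} J. Bernard and G. Letac, Construction d'\'ev\'enements \'equiprobables et coefficients multinomiaux modulo $p^n$, \emph{Illinois J. Math.} 17 (1973), 317--332.

\bibitem{beukers} F. Beukers, $p$-Linear schemes for sequences modulo $p^r$, arXiv:2211.15240 (2022).

\bibitem{bhmv} V. Bruy\`ere, G. Hansel, C. Michaux and R. Villemaire, Logic and $p$-recognizable sets of integers, \emph{Bull. Belg. Math. Soc. Simon Stevin} 1 (1994), 191--238.

\bibitem{cobham} A. Cobham, On the base-dependence of sets of numbers recognizable by finite automata, \emph{Math. Systems Theory} 3 (1969), 186--192.

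\bibitem{cover} T. M. Cover, Enumerative source encoding, \emph{IEEE Trans. Inform. Theory} 19 (1973), 73--77.

\bibitem{elias} P. Elias, The efficient construction of an unbiased random sequence, \emph{Ann. Math. Statist.} 43 (1972), 865--870.

\bibitem{gravel} C. Gravel, Algorithms, complexity, and entropy of the Bernard--Letac fair-sampling construction, arXiv:2608.20234 (2026).

\bibitem{hoeffding} W. Hoeffding and G. Simons, Unbiased coin tossing with a biased coin, \emph{Ann. Math. Statist.} 41 (1970), 341--352.

\bibitem{korec} I. Korec, Definability of arithmetic operations in Pascal triangle modulo an integer divisible by two primes, \emph{Grazer Math. Ber.} 318 (1993), 53--61.

\bibitem{rowlandyassawi} E. Rowland and R. Yassawi, Automatic congruences for diagonals of rational functions, \emph{J. Th\'eor. Nombres Bordeaux} 27 (2015), 245--288.

\bibitem{rowlandzeilberger} E. Rowland and D. Zeilberger, A case study in meta-automation: automatic generation of congruence automata for combinatorial sequences, arXiv:1311.4776 (2013).

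\bibitem{seroussi} G. Seroussi and M. J. Weinberger, Optimal algorithms for universal random number generation from finite memory sources, arXiv:1412.2192 (2014).

\bibitem{stoutwarren} Q. F. Stout and B. Warren, Tree algorithms for unbiased coin tossing with a biased coin, \emph{Ann. Probab.} 12 (1984), 212--222.

\bibitem{vonneumann} J. von Neumann, Various techniques used in connection with random digits, \emph{Nat. Bur. Standards Appl. Math. Ser.} 12 (1951), 36--38.

\end{thebibliography}

\end{document}
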